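\documentclass[12pt]{article}
\usepackage{latexsym,mathrsfs,amsmath,amssymb,cite}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\def\ep{\hbox{ }\hfill$\Box$}
\newcommand{\A}{\mathscr{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}

\begin{document}
\title{On $Q$-Tensors and $R_0$-Tensors: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A basic question about a tensor is whether its complementarity problem is solvable for every constant term, that is, whether it is a $Q$-tensor. Huang, Suo and Wang proved that the properties $R_0$, $R$, $ER$ and $Q$ coincide for strong $P_0$-tensors, and also for nonnegative tensors. Their proofs quote existence theorems obtained by topological methods. In this paper, we give short self-contained proofs of both results. For strong $P_0$-tensors, no fixed point theorem or degree theory is needed: we minimize one coordinate over a compact set and apply the implicit function theorem once. For nonnegative tensors, we apply Brouwer's theorem to one explicit map. We also show that the nonnegative case implies Brouwer's theorem in turn.
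\vspace{3mm}

\noindent {\bf Key words:}\hspace{2mm} $Q$-tensor, $R_0$-tensor, strong $P_0$-tensor, nonnegative tensor, implicit function theorem \vspace{3mm}

\noindent {\bf Mathematics Subject Classifications (2020):}\hspace{2mm} 90C33, 15A69.
\end{abstract}

\section{Introduction}

Given $A\in\R^{n\times n}$ and $q\in\R^n$, the linear complementarity problem asks for a vector $x\geq0$ such that $Ax+q$ is nonnegative and orthogonal to $x$. The matrices for which such a vector exists for every $q$ are the {\it $Q$-matrices}. Aganagi\'c and Cottle \cite{ac-79} characterized them among $P_0$-matrices by the absence of nonzero solutions for $q=0$. Danao \cite{danao-94} obtained the same characterization among nonnegative matrices.

A real tensor $\A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$ determines the polynomial map $F(x):=\A x^{m-1}$ with components
$$
F_i(x)=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.
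$$
The tensor complementarity problem TCP$(q,\A)$ is the system
$$
x\geq0,\quad F(x)+q\geq0,\quad x^T(F(x)+q)=0.
$$
Following Song and Qi \cite{sq-14}, we call $\A$ a {\it $Q$-tensor} when this system is solvable for all $q\in\R^n$. Huang, Suo and Wang \cite{hsw-15} extended the two matrix results by proving that
\begin{equation}\label{main}
\A\in R_0\quad\Longleftrightarrow\quad\A\in R\quad\Longleftrightarrow\quad\A\in ER\quad\Longleftrightarrow\quad\A\in Q
\end{equation}
whenever $\A$ is a strong $P_0$-tensor or a nonnegative tensor.

The substantial part of (\ref{main}) is the existence of solutions, and in \cite{hsw-15} this part is quoted from earlier work. The implication $R\Rightarrow Q$ goes back to Karamardian \cite{k-76}. Song and Qi \cite{sq-14} derive it from the solvability of a variational inequality on a simplex in $\R^{n+1}$, and Gowda \cite{g-16} derives it from degree theory. The implication $ER\Rightarrow Q$ is due to Wang, Huang and Bai \cite{whb-15}, who combine the theorem on exceptional families \cite{ibk-97} with a limiting argument. The proof in \cite{hsw-15} also quotes an equivalence theorem for semi-positive tensors \cite{whb-15} and a criterion for nonnegative $Q$-tensors \cite{sq-14}.

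In this paper, we prove (\ref{main}) for both classes without quoting any of these results. In Section 2, we settle the implications that only require a comparison of signs. The ideas there are those of \cite{ac-79,hsw-15,sq-14,whb-15}, but one argument now serves both classes.

In Section 3, we prove $R_0\Rightarrow Q$ for strong $P_0$-tensors by calculus alone. This is the main simplification. The perturbed equations we use are those of the continuation method of Kojima, Megiddo and Noma \cite{kmn-91}, which is the closest earlier work. Han \cite{han-18} applied a method of this type to strictly semi-positive tensors, and Facchinei and Soares \cite{fs-97} used the $P_0$ property in a related way to show that stationary points of a merit function are solutions. For (\ref{main}), no trajectory has to be traced and no convergence has to be proved. It suffices to look at the least parameter for which the perturbed equations are solvable.

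In Section 4, we treat nonnegative tensors by one application of Brouwer's theorem, with no variational inequality, exceptional family or limit. Section 5 is not needed for the proof of (\ref{main}). It explains the use of Brouwer's theorem by deducing that theorem from the nonnegative case. Section 6 concludes.

Throughout, $m\geq2$ and $n\geq1$ are integers, $\T_{m,n}$ is the space of real tensors of order $m$ and dimension $n$, and $F$ is the map associated with $\A$. Thus $F(0)=0$ and $F(\lambda x)=\lambda^{m-1}F(x)$. We write $[n]:=\{1,\ldots,n\}$, $\R^n_+$ for the nonnegative orthant, $e$ for the vector of ones, $\|x\|$ for the Euclidean norm, and $x_+$ for the vector with components $\max\{x_i,0\}$. The notation $\A\in Q$ says that $\A$ is a $Q$-tensor, and likewise for the other classes.

\section{Preliminaries}

This section contains the definitions, the two textbook theorems that we use, and the easy implications in (\ref{main}).

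\begin{Definition}
For $\A\in\T_{m,n}$, consider the following two systems in the unknowns $u\in\R^n_+\setminus\{0\}$ and $t\geq0$:
\begin{align}
F_i(u)+t&=0\ \mbox{ if }u_i>0, & F_i(u)+t&\geq0\ \mbox{ if }u_i=0;\label{sysR}\\
F_i(u)+tu_i&=0\ \mbox{ if }u_i>0, & F_i(u)&\geq0\ \mbox{ if }u_i=0.\label{sysER}
\end{align}
The tensor $\A$ is
\begin{itemize}
\item[(i)] {\bf an $R$-tensor} if (\ref{sysR}) has no solution;
\item[(ii)] {\bf an $ER$-tensor} if (\ref{sysER}) has no solution;
\item[(iii)] {\bf an $R_0$-tensor} if TCP$(0,\A)$ has no nonzero solution.
\end{itemize}
\end{Definition}

Classes (i) and (iii) come from \cite{sq-14}, and class (ii) from \cite{whb-15}. For $t=0$, both systems say exactly that $u$ solves TCP$(0,\A)$.

\begin{Definition}
Two distinct vectors $x,y\in\R^n$ form {\bf a reversing pair} for $\A\in\T_{m,n}$ if
$$
(x_i-y_i)[F_i(x)-F_i(y)]<0\quad\mbox{for every $i$ with }x_i\neq y_i.
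$$
A tensor with no reversing pair is {\bf a strong $P_0$-tensor}, or $SP_0$-tensor.
\end{Definition}

This restates the definition in \cite{hsw-15}, which requires $F+q$ to be a $P_0$-function.

\begin{Proposition}\label{tools}
\begin{itemize}
\item[(i)] {\rm (Implicit function theorem)} Let $H$ be a continuously differentiable $\R^n$-valued map near $(\bar x,\bar t)\in\R^n\times\R$. Suppose that $H(\bar x,\bar t)=0$ and that the Jacobian of $H$ with respect to $x$ is nonsingular there. Then there is a continuous function $x(t)$, defined for $t$ near $\bar t$, with $x(\bar t)=\bar x$ and $H(x(t),t)=0$.
\item[(ii)] {\rm (Brouwer's theorem)} A continuous map of a nonempty compact convex subset of $\R^n$ into itself has a fixed point.
\end{itemize}
\end{Proposition}

Part (i) is used only in Section 3, and part (ii) only in Section 4.

\begin{Lemma}\label{signs}
If $\A\in\T_{m,n}$ is an $SP_0$-tensor or is nonnegative, then
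$$
\A\in Q\quad\Longrightarrow\quad\A\in R_0\quad\Longleftrightarrow\quad\A\in R\quad\Longleftrightarrow\quad\A\in ER.
$$
\end{Lemma}
{\bf Proof.} A solution of (\ref{sysR}) or (\ref{sysER}) with $t>0$ would have $F_i(u)<0$ whenever $u_i>0$. Then $(u,0)$ would be a reversing pair, and $\A$ would have a negative entry. So only $t=0$ can occur, which proves the two equivalences.

Now suppose that $\A\in Q$ and that $u\neq0$ solves TCP$(0,\A)$. Let ${\cal J}:=\{i:u_i>0\}$. Put $q_i:=-1$ for $i\in{\cal J}$ and $q_i:=1$ otherwise, and let $y$ solve TCP$(q,\A)$. After replacing $u$ by a large positive multiple, we have $u_i>y_i$ exactly when $i\in{\cal J}$. Hence
\begin{align*}
u_i>y_i\quad&\Longrightarrow\quad F_i(u)=0<1\leq F_i(y),\\
u_i<y_i\quad&\Longrightarrow\quad F_i(u)\geq0>-1=F_i(y),
\end{align*}
where the last equality holds because $y_i>0$ and $q_i=1$. Thus $(u,y)$ is a reversing pair, which is impossible if $\A\in SP_0$. If $\A$ is nonnegative, then $F(y)\geq0$, so the second case never occurs. This gives $0\leq y\leq u$ and therefore $F(y)\leq F(u)$, contradicting the first case for any $i\in{\cal J}$. \ep

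\section{Characterizations of $Q$-tensors among strong $P_0$-tensors}

The following is the first main result of \cite{hsw-15}. For $m=2$, it is the theorem of Aganagi\'c and Cottle.

\begin{Theorem}\label{thm-sp0}
The equivalences (\ref{main}) hold for every $SP_0$-tensor $\A\in\T_{m,n}$.
\end{Theorem}
{\bf Proof.} By Lemma \ref{signs}, it remains to solve TCP$(q,\A)$ when $\A\in R_0$ and $q\in\R^n$ is arbitrary. Put $d:=e-F(e)-q$ and $w(x,t):=F(x)+q+td$, and let
$$
K:=\{(x,t)\in\R^n_+\times[0,1]:\ w(x,t)\geq0,\ \ x_iw_i(x,t)=t\ \mbox{ for all }i\in[n]\}.
$$
This set is closed and contains $(e,1)$. We need a point of $K$ with $t=0$.

First, $K$ is bounded. Otherwise, there are $(x^k,t_k)\in K$ such that $r_k:=\|x^k\|\to\infty$ and $x^k/r_k$ tends to a unit vector $u\geq0$. By homogeneity,
$$
F(u)=\lim_{k\to\infty}\frac{w(x^k,t_k)}{r_k^{m-1}}\geq0
\quad\mbox{and}\quad
u_iF_i(u)=\lim_{k\to\infty}\frac{t_k}{r_k^m}=0\quad(i\in[n]),
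$$
contrary to $\A\in R_0$. So $K$ has a point $(\bar x,\bar t)$ with least last coordinate.

Second, $\bar t=0$. Suppose that $\bar t>0$, so that $\bar x>0$. For $x>0$ and $0<t\leq1$, the point $(x,t)$ lies in $K$ if and only if
\begin{equation}\label{path}
w_i(x,t)-t/x_i=0\quad\mbox{for all }i\in[n].
\end{equation}
At $(\bar x,\bar t)$, the Jacobian of this system with respect to $x$ is $F'(\bar x)+{\rm diag}(\bar t/\bar x_i^2)$. If it annihilated a vector $v\neq0$, we would have
$$
\lim_{h\to0}\frac{v_i[F_i(\bar x+hv)-F_i(\bar x)]}{h}=-\frac{\bar t\,v_i^2}{\bar x_i^2}<0
\quad\mbox{whenever }v_i\neq0,
$$
and $(\bar x+hv,\bar x)$ would be a reversing pair for small $h>0$. So the Jacobian is nonsingular. By the implicit function theorem, (\ref{path}) has a solution $x>0$ for some $t\in(0,\bar t)$, contradicting the minimality of $\bar t$.

Hence $\bar t=0$, and $\bar x$ solves TCP$(q,\A)$. \ep

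\vspace{2mm}
The difference quotient above expresses the classical fact that a $P_0$-function has $P_0$ Jacobians \cite{mr-73}.

All the reversing pairs in Lemma \ref{signs} and Theorem \ref{thm-sp0} consist of nonnegative vectors. The proof therefore gives (\ref{main}) for every tensor with no reversing pair in $\R^n_+$. The next example shows that this covers tensors outside both classes of \cite{hsw-15}.

\begin{Example}
Let $\A\in\T_{3,2}$ satisfy $F(x)=(x_1^2-x_2^2,\;x_2^2)^T$. Then $\A$ has no reversing pair in $\R^2_+$, but it is neither nonnegative nor an $SP_0$-tensor.
\end{Example}

Indeed, for distinct $x,y\in\R^2_+$, the product $(x_i-y_i)[F_i(x)-F_i(y)]$ is positive for $i=2$ if $x_2\neq y_2$, and for $i=1$ otherwise. On the other hand, $a_{122}=-1$, and the vectors $(-1,0)^T$ and $0$ form a reversing pair.

\section{Characterizations of $Q$-tensors among nonnegative tensors}

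The second main result of \cite{hsw-15} extends Danao's theorem. The map in our proof combines three known devices: the projection form of a complementarity problem \cite{e-71}, the radial retraction in Schaefer's fixed point theorem \cite{s-55}, and a homogenizing factor in front of $q$, as in \cite{sq-14}.

\begin{Theorem}\label{thm-nn}
The equivalences (\ref{main}) hold for every nonnegative $\A\in\T_{m,n}$.
\end{Theorem}
{\bf Proof.} By Lemma \ref{signs}, it remains to solve TCP$(q,\A)$ when $\A\in ER$ and $q\in\R^n$ is arbitrary. On $B:=\{x\in\R^n_+:\|x\|\leq1\}$, define
$$
p(x):=\big(x-F(x)-(1-\|x\|)^{m-1}q\big)_+ .
$$
The map $x\mapsto p(x)/\max\{1,\|p(x)\|\}$ sends $B$ continuously into itself, so it has a fixed point $x$. Put $s:=1-\|x\|$. Then $p(x)=(1+t)x$ for some $t\geq0$, and $t=0$ if $s>0$. In components,
$$
F_i(x)+s^{m-1}q_i+tx_i=0\ \mbox{ if }x_i>0,\qquad
F_i(x)+s^{m-1}q_i\geq0\ \mbox{ if }x_i=0.
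$$
If $s=0$, then $x\neq0$ and $(x,t)$ solves (\ref{sysER}), which is excluded. So $s>0$ and $t=0$. Dividing by $s^{m-1}$ shows that $x/s$ solves TCP$(q,\A)$. \ep

\vspace{2mm}
Nonnegativity enters this proof only through Lemma \ref{signs}. So a reader content to use Brouwer's theorem for both classes obtains Theorems \ref{thm-sp0} and \ref{thm-nn} together from that lemma and the preceding proof.

\section{$Q$-tensors, positive tensors and fixed points}

One may ask whether Theorem \ref{thm-nn} also has a proof as elementary as that of Theorem \ref{thm-sp0}. Any such proof would yield one of Brouwer's theorem, by the following argument in the spirit of Uzawa \cite{u-62}. It uses the Weierstrass theorem that a continuous function on a compact subset of $\R^n$ is a uniform limit of polynomials.

\begin{Proposition}
Theorem \ref{thm-nn}, taken for all $m\geq3$, implies that every continuous map $f$ of the simplex $\Delta:=\{x\in\R^n_+:e^Tx=1\}$ into itself has a fixed point.
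\end{Proposition}
{\bf Proof.} Given $\varepsilon>0$, choose a polynomial map $g$ with $\|x-f(x)-g(x)\|\leq\varepsilon$ on $\Delta$. Multiplying its monomials by powers of $e^Tx$, we may assume that $g$ is homogeneous of some degree $m-1\geq2$. Then $g$ is the map of a tensor in $\T_{m,n}$. Add a large constant $c$ to every entry of this tensor to obtain a tensor $\A$ with positive entries. We have $F(x)=g(x)+ce$ on $\Delta$, and $\A\in R_0$ because $F>0$ on $\R^n_+\setminus\{0\}$.

By Theorem \ref{thm-nn}, TCP$(-e,\A)$ has a solution $y$. Thus $F_i(y)\geq1$ for all $i$, with equality when $y_i>0$. In particular, $y\neq0$. The point $x:=y/(e^Ty)\in\Delta$ then satisfies $g_i(x)=\min_jg_j(x)$ whenever $x_i>0$, so
$$
x^Tg(x)=\min_jg_j(x)\leq f(x)^Tg(x).
$$
For $r:=x-f(x)$, this gives $\|r\|^2\leq r^T(r-g(x))\leq\varepsilon\|r\|$, and so $\|r\|\leq\varepsilon$. Since $\varepsilon$ is arbitrary, the minimum of $\|x-f(x)\|$ over the compact set $\Delta$ is zero. \ep

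\section{Conclusions}

We reproved the two equivalence theorems of Huang, Suo and Wang. One comparison of signs reduces both to an existence statement. For strong $P_0$-tensors, that statement follows from compactness and the implicit function theorem, and the $P_0$ condition is needed only on the nonnegative orthant. For nonnegative tensors, it follows from one application of Brouwer's theorem, which can in turn be recovered from it.

\end{document}
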